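# The Grenander Estimator: A Sharp Comparison with Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathbb L^1$ risk of the Grenander estimator built from $n$ i.i.d. observations with a nonincreasing density $f$ on $[0,+\infty)$. For every nonrandom partition into $m$ intervals, this risk is shown to be at most twice the exact risk of the corresponding histogram, plus $(\pi/(2n))^{1/2}+4m/n$. Neither the factor $2$ nor the constant $(\pi/2)^{1/2}$ can be lowered. We also determine the best constants in Birgé's (1989) bound of the risk by a bias-plus-error functional, and we prove the reverse inequality up to a universal factor. That functional therefore gives the order of the risk for every such $f$ and every $n$. The main tool for the comparison with histograms is an anti-concentration inequality for the value of the estimator at a point.

*Key words and phrases.* Decreasing densities, Grenander estimator, histograms, oracle inequality, optimal constants.

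## 1. Introduction

The estimator $\tilde f_n$ of Grenander (1956) is the slope of the smallest concave majorant of the empirical distribution function. It is a histogram whose cells are selected by the data. How much does it lose against a statistician who is allowed to look at the true density before choosing the cells?

Let $X_1,\dots,X_n$ be i.i.d. with a nonincreasing density $f$ on $[0,+\infty)$, and write $R_n(f,\hat f)=\mathbb E\int|f-\hat f|$. For an interval $I$ of length $l(I)$, put $f(I)=\int_I f$ and

$$bf(I)=\int_I\Big|f-\frac{f(I)}{l(I)}\Big|\quad\text{if } l(I)<+\infty,\qquad bf(I)=f(I)\quad\text{otherwise}.$$

Let $\mathscr J=\{J_1,\dots,J_m\}$ be a partition into consecutive intervals. Throughout the paper, partitions may depend on $f$ and $n$ but not on the data. The histogram $\hat f_{\mathscr J}$ equals $N_i/(n\,l(J_i))$ on $J_i$, where $N_i$ counts the observations in $J_i$. In particular it vanishes on an unbounded cell. With

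$$L(\mathscr J,f,z)=\sum_{i=1}^m\big[bf(J_i)+zf(J_i)^{1/2}\big],\qquad \mathscr L(f,z)=\inf_{\mathscr J}L(\mathscr J,f,z),$$

the triangle and Cauchy–Schwarz inequalities give $R_n(f,\hat f_{\mathscr J})\le L(\mathscr J,f,n^{-1/2})$. The main theorem of Birgé (1989) states that

$$R_n(f,\tilde f_n)\le 2\,\mathscr L(f,Kn^{-1/2}). \tag{1.1}$$

His value of $K$ depends on the constant in the one-sided Dvoretzky–Kiefer–Wolfowitz inequality. After Massart (1990) and Reeve (2024), one may take $K=(1+\sqrt{\pi/2})/2\simeq1.127$.

This approach was extended to unimodal densities by Birgé (1997), and to other models and shape restrictions by Reboul (2005). Baraud, Halconruy and Maillard (2022) proved robust $\mathbb L^1$ oracle inequalities for a different estimator. Samworth (2025) surveys the field.

Inequality (1.1) compares $\tilde f_n$ with an upper bound for the risk of histograms, and not with that risk itself. Our main result, Theorem 2, makes the direct comparison. For all nonincreasing $f$, all $n$ and all partitions $\mathscr J$ with $m$ cells,

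$$R_n(f,\tilde f_n)\le 2R_n(f,\hat f_{\mathscr J})+\Big(\frac{\pi}{2n}\Big)^{1/2}+\frac{4m}{n}. \tag{1.2}$$

The constants $2$ and $(\pi/2)^{1/2}$ are both optimal (Proposition 1).

Birgé also asked how (1.1) could be improved, and he proposed $\mathscr L(f,n^{-1/2})$ as a measure of the difficulty of estimating $f$. Theorems 1 and 3 show that, for all nonincreasing $f$ and all $n$,

$$10^{-6}\,\mathscr L(f,n^{-1/2})\le R_n(f,\tilde f_n)\le 2\,\mathscr L\big(f,\sqrt{2/\pi}\;n^{-1/2}\big). \tag{1.3}$$

With the above definition of $bf$, which is Birgé's, neither the coefficient of the bias nor that of the error term in this upper bound can be reduced. To our knowledge (1.2) and both halves of (1.3) are new.

The origin of the factor $2$ in (1.2) is easiest to see on a cell where $f$ is constant. There the error of the Grenander estimator is governed by the maximum of the empirical process, and that of the histogram by its terminal value. The comparison then resembles the prophet inequality $\mathbb E\max_{k\le n} S_k^+\le2\,\mathbb ES_n^+$ of Klass (1989) for centered random walks. The difficulty comes from cells where $f$ varies. A small bias raises the risk of a histogram only to second order, so a bound that adds the bias to the error is too crude. We shall show that the extra cost arises only where the estimator falls between $f$ and its mean over the cell. A dilation argument then bounds the probability of this event.

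Two limitations should be kept in mind.

1. We do not know whether the term $4m/n$ in (1.2) can be removed. It is $O(n^{-2/3})$ in the usual case $m=O(n^{1/3})$, but it matters when the expected cell counts are small. The bounds (1.3) have no remainder.
2. The constant $10^{-6}$ in (1.3) comes from rough moment estimates. Its only interest is that it depends on neither $f$ nor $n$.

## 2. Nonasymptotic risk and comparison with histograms

We work on an arbitrary interval, which also covers the estimation of a monotone tail. In this section $f$ is a density on the line, $F$ is its distribution function, $F_n$ is the empirical one and $Z=F_n-F$. Intervals have the form $I=[u,v)$ with $u$ finite and $v\le+\infty$. We discard the null event that two observations coincide, or that one falls on an endpoint of a nonrandom interval under consideration.

Let $\tilde F^I$ be the smallest concave majorant of $F_n$ on $I$, and $\tilde f^I$ its right derivative. The function $\tilde F^I$ is piecewise affine. It agrees with $F_n$ at its vertices and at both ends of $I$. Write $R_n^I(f,\hat f)=\mathbb E\int_I|f-\hat f|$, and let $\mathscr L^I$ be defined like $\mathscr L$ using partitions of $I$. Since $\int_I\tilde f^I$ has mean $f(I)$,

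$$R_n^I(f,\tilde f^I)=2\,\mathbb E\int_I(\tilde f^I-f)^+. \tag{2.1}$$

For $c\ge0$, let $y_I(c)$ be the smallest maximizer of $F_n(x)-cx$ on $I$. It is either $u$ or an observation. We shall use the switching relation of Groeneboom (1985): for $x\in I$,

$$\tilde f^I(x)\le c\iff y_I(c)\le x,\qquad\text{and}\qquad \tilde F^I(y_I(c))=F_n(y_I(c)). \tag{2.2}$$

Finally, set $D(I)=\sup_{x\in I}Z(x)-Z(u)$.

The first lemma is a pathwise, one-sided form of Lemma 1 of Birgé (1989).

**Lemma 1.** *If $\{J_i\}_{1\le i\le m}$ is a partition of $J$ and $g$ is nonnegative and nonincreasing on $J$, then*

$$\int_J(\tilde f^J-g)^+\le\sum_{i=1}^m\int_{J_i}(\tilde f^{J_i}-g)^+.$$

**Proof.** Let $\bar F$ equal $\tilde F^{J_i}$ on each $J_i$, and let $\bar f$ be its derivative. Then $\bar F$ is continuous and $F_n\le\bar F\le\tilde F^J$.

Take a maximal interval $[s,t]$ on which $\tilde F^J$ is affine with positive slope. Since $g$ is nonincreasing, the part of this interval where $\tilde f^J>g$ is, up to endpoints, some $[w,t]$. We have $\bar F(t)=\tilde F^J(t)$ and $\bar F(w)\le\tilde F^J(w)$. Hence

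$$\int_s^t(\tilde f^J-g)^+=\int_w^t(\tilde f^J-g)\le\int_w^t(\bar f-g)\le\int_s^t(\bar f-g)^+.$$

Summing over these intervals proves the lemma. □

Next we evaluate $\mathbb ED(I)$. Let $N(t)$ count the points in $[0,t]$ of a uniform sample of size $n$ on $[0,1]$, and put

$$M(p)=\mathbb E\sup_{t\le p}\,[N(t)-nt].$$

By the quantile transformation, $n\,\mathbb ED(I)=M(f(I))$.

**Lemma 2.** *For $0\le p\le1$,*

$$M(p)=\int_0^p\frac{\mathbb E|N(t)-nt|}{2t}\,dt\le\Big(\frac{2np}{\pi}\Big)^{1/2}, \tag{2.3}$$

$$M(p)\le\Big(\frac{2np(1-p)}{\pi}\Big)^{1/2}+p\Big(\frac{\pi n}{8}\Big)^{1/2}. \tag{2.4}$$

**Proof.** Reversing time on $[0,p]$ and using $\mathbb EN(p)=np$, we get $M(p)=\mathbb E\sup_{t\le p}[nt-N(t)]$. The running maximum of $nt-N(t)$ grows at speed $n$ at the times $t$ such that $N(t)-N(s)\le n(t-s)$ for all $s\le t$. It does not grow at other times.

By the ballot theorem [Daniels (1945), Takács (1967)], the conditional probability of this event given $N(t)=k$ is $(1-k/(nt))^+$. Thus

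$$M(p)=\int_0^p\mathbb E\,(nt-N(t))^+\,\frac{dt}{t},$$

which is the identity in (2.3).

A Bernoulli variable is smaller in convex order than the Poisson variable with the same mean, and this order is preserved by independent sums. If $Y$ is Poisson with mean $\tau$, then $\mathbb E(\tau-Y)^+=\tau q(\tau)$, where

$$q(\tau)=e^{-\tau}\tau^k/k!\qquad\text{for } k\le\tau\le k+1,\quad k=0,1,\dots$$

Therefore $M(p)\le S(np)$, with $S(\lambda)=\int_0^\lambda q$.

The function $q$ is continuous and decreasing. Put $\delta(\lambda)=2\lambda q(\lambda)-S(\lambda)$. On $(k,k+1)$ we have $\delta'(\lambda)=(2k+1-2\lambda)q(\lambda)$. Hence, for $k\le\lambda\le k+1$,

$$\delta(\lambda)-\delta(k)\ge q(k+\tfrac12)\int_k^\lambda(2k+1-2\tau)\,d\tau\ge0.$$

As $\delta(0)=0$, we get $\delta\ge0$, so $S(\lambda)/\sqrt\lambda$ is nondecreasing. Its limit is $\sqrt{2/\pi}$ by Stirling's formula. This proves (2.3).

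If $p\le1/2$, then $\sqrt p-\sqrt{p(1-p)}\le p^{3/2}\le\pi p/4$, and (2.4) follows from (2.3).

If $p>1/2$, we use the inequality $\mathbb P[\sqrt n\sup Z>t]\le e^{-2t^2}$, valid for all $t\ge0$ [Reeve (2024), Corollary 2]. By integration, $M(p)\le M(1)\le(\pi n/8)^{1/2}$. Now (2.4) follows from $1-p\le\sqrt{p(1-p)}$ and $\pi/8<2/\pi$. □

These two lemmas already give the optimal form of (1.1), together with a version that needs no monotonicity.

**Theorem 1.** *Let $f$ be any density, $\{J_i\}_{1\le i\le m}$ a partition of $J$ and $c_1\ge\dots\ge c_m\ge0$. Then*

$$R_n^J(f,\tilde f^J)\le\sum_{i=1}^m\Big[2\int_{J_i}|f-c_i|+\Big(\frac{8f(J_i)}{\pi n}\Big)^{1/2}\Big]. \tag{2.5}$$

*In particular, if $f$ is nonincreasing on $J$, then $R_n^J(f,\tilde f^J)\le2\mathscr L^J(f,\sqrt{2/\pi}\;n^{-1/2})$.*

**Proof.** Let $g$ equal $c_i$ on $J_i$. If $J_i=[u,v)$ and $y=y_{J_i}(c_i)$, then (2.2) gives

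$$\int_{J_i}(\tilde f^{J_i}-c_i)^+=Z(y)-Z(u)+\int_u^y(f-c_i)\le D(J_i)+\int_{J_i}(f-g)^+.$$

Since $(\tilde f^J-f)^+\le(\tilde f^J-g)^++(g-f)^+$, Lemma 1 yields

$$\int_J(\tilde f^J-f)^+\le\sum_{i=1}^mD(J_i)+\int_J|f-g|.$$

Take expectations and apply (2.1) and (2.3) to obtain (2.5). For the last assertion, choose $c_i=f(J_i)/l(J_i)$, which is $0$ on an unbounded cell. □

In (2.5) the approximation error has coefficient $2$ even when the model is wrong. The general oracle inequality of Baraud, Halconruy and Maillard (2022) has coefficient $3$. Their estimator, however, applies to many more models and does not need the left endpoint of the support.

To reach the exact risk of a histogram, we must show that $\tilde f^I(x)$ cannot concentrate near a given level. The next lemma is the central step.

**Lemma 3.** *Let $f$ be nonincreasing on the bounded interval $I$, with $p=f(I)\in(0,1)$. For all $x\in I$ and $0<c<c'$,*

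$$\mathbb P\big[c<\tilde f^I(x)\le c'\big]\le\Gamma\log\frac{c'}{c},\qquad \Gamma=1+\frac12\Big(\frac{np}{1-p}\Big)^{1/2}. \tag{2.6}$$

**Proof.** Write $I=[u,v)$ and $y=y_I$, and identify all points outside $I$ with a single point. For $1\le\theta<1/p$, let $\mathbb P_\theta$ be the law of $n$ independent observations that have density $\theta f$ on $I$ and fall outside $I$ with probability $1-\theta p$. We first prove that

$$\mathbb P_\theta[y(\theta c)\le x]\le\theta\,\mathbb P_1[y(c)\le x]. \tag{2.7}$$

We regard a finite subset $\xi$ of $I$ as a counting measure. For $t\in I$, let $A_t(c)$ be the collection of those $\xi$ for which

$$1+\xi((z,t))>nc(t-z)\quad(u\le z<t),\qquad \xi((t,z])\le nc(z-t)\quad(t<z<v).$$

Then $y(c)=u$ if and only if the observations in $I$ form an element of $A_u(c)$. Likewise, an observation located at $t\in I$ equals $y(c)$ if and only if the other observations in $I$ form an element of $A_t(c)$. Let $Q_{\theta,k}$ be the law of the subset of $I$ formed by $k$ observations under $\mathbb P_\theta$. We obtain

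$$\mathbb P_\theta[y(\theta c)\le x]=Q_{\theta,n}(A_u(\theta c))+n\theta\int_u^xQ_{\theta,n-1}(A_t(\theta c))\,f(t)\,dt.$$

To prove (2.7) it is thus enough to check that, for all $t\in I$ and $k\le n$,

$$Q_{\theta,k}(A_t(\theta c))\le Q_{1,k}(A_t(c)). \tag{2.8}$$

Apply the dilation $z\mapsto t+\theta(z-t)$ to a set with law $Q_{\theta,k}$, and delete the points that leave $I$. This operation maps $A_t(\theta c)$ into $A_t(c)$. The resulting set $\xi^*$ comes from $k$ independent observations whose density on $I$ is

$$f^*(z)=f\big(t+(z-t)/\theta\big).$$

By monotonicity, $f^*\le f$ to the left of $t$ and $f^*\ge f$ to the right of $t$.

Couple each of these observations with one having density $f$ on $I$, so that the two coincide on the common part $\min(f,f^*)$ of their laws. This produces a set $\xi$ with law $Q_{1,k}$. It contains $\xi^*$ to the left of $t$ and is contained in $\xi^*$ to the right of $t$. Membership in $A_t(c)$ is preserved by adding points on the left and removing points on the right. Hence $\xi^*\in A_t(c)$ implies $\xi\in A_t(c)$. This proves (2.8), and so (2.7).

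Now let $E=\{y(\theta c)\le x\}$. By (2.2) and (2.7),

$$\mathbb P_1[c<\tilde f^I(x)\le\theta c]\le\mathbb P_1(E)-\theta^{-1}\mathbb P_\theta(E)\le1-\theta^{-1}+|\mathbb P_1(E)-\mathbb P_\theta(E)|.$$

The last term is at most half the square root of the $\chi^2$ divergence of $\mathbb P_\theta$ from $\mathbb P_1$, that is, at most

$$\frac12\Big[\Big(1+\frac{(\theta-1)^2p}{1-p}\Big)^n-1\Big]^{1/2}.$$

So $\mathbb P_1[c<\tilde f^I(x)\le\theta c]\le(\Gamma+o(1))\log\theta$ as $\theta\downarrow1$, uniformly in $c$. Divide $(c,c']$ into $j$ intervals with ratio $\theta=(c'/c)^{1/j}$, add the bounds and let $j\to+\infty$. □

We also need to compare (2.6) with the absolute deviations of a binomial variable.

**Lemma 4.** *Let $N$ be binomial $\mathscr B(n,p)$ with $0<p<1$. Put $\lambda=np$ and $\sigma^2=np(1-p)$, and let $\Gamma$ be as in (2.6). For all $\beta\ge0$,*

$$\Big|\int_\lambda^\beta\min\{1,\Gamma|\log(t/\lambda)|\}\,dt\Big|\le\mathbb E|N-\beta|-\sqrt{2/\pi}\,\sigma+2.$$

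**Proof.** Put $\kappa=(\Gamma+3/5)/\lambda$. We claim that the integrand is at most $\min\{1,\kappa|t-\lambda|\}$. This is clear for $t\ge\lambda$.

For $t<\lambda$, write $\eta=1-t/\lambda$. The convex function $-\Gamma\log(1-\eta)$ vanishes at $0$ and equals $1$ at $\eta_0=1-e^{-1/\Gamma}$. It is therefore at most $\eta/\eta_0$ on $[0,\eta_0]$. The claim follows because $\coth s\le1/s+s/3$ gives

$$\frac1{\eta_0}=\frac12+\frac12\coth\frac1{2\Gamma}\le\Gamma+\frac12+\frac1{12\Gamma}\le\Gamma+\frac35.$$

Let $G$ be standard normal with distribution function $\Phi$. For $r\ge0$,

$$\mathbb E|\sigma G-r|=\sqrt{2/\pi}\,\sigma+\int_0^r[2\Phi(t/\sigma)-1]\,dt.$$

Consider

$$h(r)=\int_0^r\big[\min(1,\kappa t)-2\Phi(t/\sigma)+1\big]dt.$$

Its integrand vanishes at $0$, is convex on $[0,1/\kappa]$ and is positive from $1/\kappa$ on. It can thus change sign only from negative to positive. Hence

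$$h(r)\le\max\{0,h(+\infty)\},\qquad h(+\infty)=\sqrt{2/\pi}\,\sigma-\frac1{2\kappa}.$$

We have $2\kappa=3.2/\lambda+1/\sigma$ and $\lambda\ge\sigma^2$, so

$$h(+\infty)\le0.8\,\sigma-\frac{\sigma^2}{\sigma+3.2}\le1.$$

The last inequality amounts to $0.2\sigma^2-1.56\sigma+3.2\ge0$, and this quadratic has negative discriminant. Taking $r=|\beta-\lambda|$, we see that the left-hand side in the lemma is at most

$$\mathbb E|\lambda+\sigma G-\beta|-\sqrt{2/\pi}\,\sigma+1.$$

Finally we use the theorem of Goldstein (2010). If $Y_1,\dots,Y_n$ are independent and centered with total variance $\sigma^2$, the $\mathbb L^1$ distance between the distribution functions of $\sum Y_j$ and $\sigma G$ is at most $\sigma^{-2}\sum\mathbb E|Y_j|^3$. For centered Bernoulli variables this bound equals $p^2+(1-p)^2\le1$. Hence $\mathbb E|\lambda+\sigma G-\beta|\le\mathbb E|N-\beta|+1$. □

Our main result follows.

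**Theorem 2.** *If $f$ is nonincreasing on $J$ and $\mathscr J$ is a nonrandom partition of $J$ into $m$ intervals, then for all $n\ge1$,*

$$R_n^J(f,\tilde f^J)\le2R_n^J(f,\hat f_{\mathscr J})+f(J)\Big(\frac{\pi}{2n}\Big)^{1/2}+\frac{4m}{n}.$$

**Proof.** By (2.1) and Lemma 1 with $g=f$, it suffices to prove that each cell $I=[u,v)$, with $p=f(I)$, satisfies

$$\mathbb E\int_I(\tilde f^I-f)^+\le R_n^I(f,\hat f_{\mathscr J})+p\Big(\frac{\pi}{8n}\Big)^{1/2}+\frac2n. \tag{2.9}$$

The left-hand side is at most $p$. This settles the case $p=0$. It also settles the case of an unbounded cell, where $R_n^I(f,\hat f_{\mathscr J})=p$.

Assume now that $p>0$ and $l=l(I)<+\infty$. Put $c=p/l$ and $y=y_I(c)$. By (2.2),

$$\int_I(\tilde f^I-f)^+=Z(y)-Z(u)+\int_u^y(f-\tilde f^I)^++\int_y^v(\tilde f^I-f)^+, \tag{2.10}$$

and $\tilde f^I>c$ on $[u,y)$, while $\tilde f^I\le c$ on $[y,v)$.

We pass to the scale of counts. Let $N$ be the number of observations in $I$, and set

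$$\lambda=np,\qquad W(x)=nl\,\tilde f^I(x),\qquad\beta(x)=nl\,f(x).$$

Then $nR_n^I(f,\hat f_{\mathscr J})=l^{-1}\int_I\mathbb E|N-\beta(x)|\,dx$, and (2.10) gives

$$n\,\mathbb E\int_I(\tilde f^I-f)^+\le M(p)+\frac1l\int_I\mathbb ET(x)\,dx, \tag{2.11}$$

where

$$T=(\beta-W)^+1_{\{W>\lambda\}}+(W-\beta)^+1_{\{W\le\lambda\}}.$$

We can rewrite $T$ as

$$T=\int_\lambda^\beta1_{\{\lambda<W\le t\}}\,dt\quad\text{if }\beta\ge\lambda,\qquad T=\int_\beta^\lambda1_{\{t<W\le\lambda\}}\,dt\quad\text{if }\beta<\lambda.$$

For $p<1$, Lemmas 3 and 4 therefore yield

$$\mathbb ET(x)\le\mathbb E|N-\beta(x)|-\big(2np(1-p)/\pi\big)^{1/2}+2.$$

This also holds for $p=1$, because then $N=\lambda$ and $T\le|\beta-\lambda|$. Inserting this bound in (2.11) and using (2.4), we obtain (2.9). □

Taking $J=[0,+\infty)$ gives (1.2). By reflection, the theorem applies to nondecreasing densities as well. Adding the two halves shows that (1.2) remains valid for a unimodal density with known mode. In that case one uses a Grenander estimator on each side, and the mode must be an endpoint of the partition.

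## 3. Some optimality properties of the bounds

From now on $f$ is a nonincreasing density on $J=[0,+\infty)$. Put $V=\tilde F^J-F$. Then $V\ge Z$, and $\int_I|\tilde f_n-f|$ is the total variation of $V$ on $I$.

*The constants.* The examples needed are step densities and very spread out densities. The Brownian limits that appear for the former are classical; see Groeneboom (1985) and Carolan and Dykstra (1999).

**Proposition 1.** *Let $C_1,C_2,C_3$ be nonnegative constants.*

(i) *If $R_n(f,\tilde f_n)\le C_1R_n(f,\hat f_{\mathscr J})+C_2n^{-1/2}+C_3m/n$ for all nonincreasing $f$, all $n$ and all $\mathscr J$, then $C_1\ge2$ and $C_2\ge\sqrt{\pi/2}$.*

(ii) *If $R_n(f,\tilde f_n)\le\sum_i[C_1bf(J_i)+C_2(f(J_i)/n)^{1/2}]$ for all nonincreasing $f$, all $n$ and all $\mathscr J$, then $C_1\ge2$ and $C_2\ge\sqrt{8/\pi}$.*

**Proof.** Let $f$ take values $c_1>\dots>c_k>0$ on consecutive intervals $J_i=[x_{i-1},x_i)$, each of probability $1/k$, with $x_0=0$. Complete the partition $\mathscr J$ with $[x_k,+\infty)$. Both $V$ and $Z$ vanish at $x_0$ and $x_k$.

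For $0<i<k$, consider the line through $(x_i,F(x_i))$ with slope $(c_i+c_{i+1})/2$. It exceeds $F(x)$ by at least $\gamma_i|x-x_i|$, where $\gamma_i=(c_i-c_{i+1})/2$. Translating this line vertically until it majorizes $F_n$, we get

$$V(x_i)\le\sup_x\,[Z(x)-\gamma_i|x-x_i|]=Z(x_i)+o_P(n^{-1/2}).$$

The last step uses the weak convergence of $\sqrt nZ$ to a continuous process. Consequently,

$$\int|\tilde f_n-f|\ge\sum_{i=1}^k\Big[2\sup_{J_i}Z-V(x_{i-1})-V(x_i)\Big]\ge2\sum_{i=1}^kD(J_i)-o_P(n^{-1/2}).$$

Let $B$ be a Brownian motion. By Donsker's theorem and Fatou's lemma,

$$\liminf_n\sqrt n\,R_n(f,\tilde f_n)\ge2k\,\mathbb E\sup_{t\le1/k}[B(t)-tB(1)].$$

The right-hand side equals $\sqrt{\pi/2}$ for $k=1$, and it is at least $\sqrt{8k/\pi}-\sqrt{2/\pi}$ for every $k$. On the other hand, all the $bf(J_i)$ vanish and

$$\sqrt n\,R_n(f,\hat f_{\mathscr J})\to\sqrt{2(k-1)/\pi}.$$

The choices $k=1$ and $k\to+\infty$ prove (i), and the bound on $C_2$ in (ii).

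It remains to bound $C_1$ in (ii). Take $f(x)=\varepsilon/(1+x)$ on $[0,e^{1/\varepsilon}-1)$, with $0<\varepsilon<1$. The estimator $\tilde f_n$ is a mixture of at most $n$ uniform densities on intervals $[0,t)$, and

$$\int_0^t\min(1/t,\varepsilon/x)\,dx=\varepsilon\log(e/\varepsilon).$$

Hence

$$\int|\tilde f_n-f|=2-2\int\min(\tilde f_n,f)\ge2-2n\varepsilon\log(e/\varepsilon).$$

Use the partition with the single cell $J$, for which $bf(J)=1$. Letting $\varepsilon\to0$ gives $2\le C_1+C_2n^{-1/2}$ for all $n$, so $C_1\ge2$. □

**Remark.** Only the last step uses the convention $bf(I)=f(I)$ on an unbounded cell of positive probability. The other three constants are already forced by bounded step densities with compact support.

*A lower bound at every density.* Proposition 1 concerns particular densities. We now show that the functional has the right order at all of them.

**Theorem 3.** *For every nonincreasing density $f$ on $[0,+\infty)$ and every $n\ge1$,*

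$$R_n(f,\tilde f_n)\ge10^{-6}\,\mathscr L(f,n^{-1/2}).$$

**Proof.** For a bounded interval $I=[u,v)$, let $d(I)=\min_c\int_I|f-c|$. The minimum is attained at $c=f((u+v)/2)$, so

$$d(I)=2F\big((u+v)/2\big)-F(u)-F(v).$$

Thus $d(I)$ is continuous in $v$, is at most $f(I)$, and tends to $1-F(u)$ as $v\to+\infty$. The triangle inequality gives $bf(I)\le2d(I)$.

We build a partition on whose cells bias and error balance, starting from $x_0=0$. If $1-F(x_{i-1})\le1/n$, we stop with $m=i$ and $J_m=[x_{i-1},+\infty)$. Otherwise let $x_i$ be the infimum of those $x>x_{i-1}$ for which

$$d([x_{i-1},x))>\big(f([x_{i-1},x))/n\big)^{1/2}.$$

Such $x$ exist, and each of them satisfies $f([x_{i-1},x))>1/n$. By continuity, $J_i=[x_{i-1},x_i)$ has $f(J_i)\ge1/n$ and $d(J_i)=(f(J_i)/n)^{1/2}$. The construction therefore terminates, and

$$\mathscr L(f,n^{-1/2})\le3\sum_{i<m}\big(f(J_i)/n\big)^{1/2}+2/n. \tag{3.1}$$

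Fix $I=J_i$ with $i<m$, and put $p=f(I)$ and $\lambda=np\ge1$. Split $I$ into consecutive intervals $I_1,I_2,I_3$, each of probability $p/3$. Monotonicity gives $l(I_1)\le l(I_2)$. Let $I'=I_1\cup I_2$ and $I''=I_2\cup I_3$, with best constants $c'$ and $c''$. Then $|c'-c''|\,l(I_2)\le d(I')+d(I'')$, and so

$$d(I)\le d(I'')+\int_{I_1}|f-c'|+|c'-c''|\,l(I_1)\le2[d(I')+d(I'')].$$

One of $I'$ and $I''$, which we call $I^*$, thus satisfies $n\,d(I^*)\ge\sqrt\lambda/4$. Set

$$Y=n\Big[\sup_IZ-\sup_{I^*}Z\Big]\ge0.$$

If $\tilde f_n$ is constant on $I^*$, its error on $I$ is at least $d(I^*)$. Otherwise $\tilde F^J$ has a vertex $t\in I^*$, where $V(t)=Z(t)$. The error on $I$ is then at least $\sup_IV-V(t)\ge Y/n$. In both cases,

$$n\int_I|\tilde f_n-f|\ge\min(Y,\sqrt\lambda/4). \tag{3.2}$$

We estimate the first two moments of $Y$. By (2.3),

$$\mathbb EY=M(p)-M(2p/3)=\int_{2p/3}^p\frac{\mathbb E|N(t)-nt|}{2t}\,dt.$$

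For $2p/3\le t\le5p/6$, the variance $s^2$ of $N(t)$ is at least $\lambda/9\ge1/9$. Its fourth central moment is at most $s^2+3s^4\le12s^4$. Hölder's inequality gives $\mathbb E|N(t)-nt|\ge s/\sqrt{12}$, whence

$$\mathbb EY\ge\tfrac12\log(5/4)\,(\lambda/108)^{1/2}\ge\sqrt\lambda/100.$$

Next, $Y\le n\sup_{x\in I\setminus I^*}|Z(x)-Z(w)|$, where $w$ is the common endpoint of $I^*$ and $I\setminus I^*$. This bound has the law of $\sup_{t\le p/3}|N(t)-nt|$. Doob's inequality for the martingale $(N(t)-nt)/(1-t)$ gives

$$\mathbb EY^2\le\frac{4\lambda/3}{1-p/3}\le2\lambda.$$

For $\tau>0$ we have $Y^2\le\min(Y,\tau)(Y+Y^2/\tau)$. By the Cauchy–Schwarz inequality with $\tau=\sqrt\lambda/4$,

$$\mathbb E\min(Y,\tau)\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2/\tau}\ge\frac{10^{-4}\lambda}{\sqrt{2\lambda}+8\sqrt\lambda}\ge10^{-5}\sqrt\lambda.$$

Summing (3.2) over the cells, we obtain $\sum_{i<m}(f(J_i)/n)^{1/2}\le10^5R_n(f,\tilde f_n)$.

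Finally, $\tilde f_n$ vanishes beyond the largest observation $X_{(n)}$. Therefore

$$R_n(f,\tilde f_n)\ge2\,\mathbb E[1-F(X_{(n)})]=2/(n+1)\ge1/n.$$

Inserting these two bounds in (3.1) proves the theorem. □

## 4. Conclusion

For a nonincreasing density, the Grenander estimator loses at most a factor $2$ against any histogram with nonrandom cells, up to the remainder terms in (1.2). Step densities with many steps show that this loss is real. In the other direction, Theorem 3 and the inequality $\inf_{\mathscr J}R_n(f,\hat f_{\mathscr J})\le\mathscr L(f,n^{-1/2})$ show that it never gains more than a universal factor over the best histogram.

Smooth densities provide a numerical comparison of the upper bounds. Suppose that $f$ has compact support, on which it is continuously differentiable with $f$ and $|f'|$ bounded away from zero. Put $\mathcal I(f)=\int|ff'/2|^{1/3}$. By Theorem 2 of Birgé (1989), the right-hand side of (1.1) is equivalent to $3K^{2/3}\mathcal I(f)n^{-1/3}$. The coefficient $3K^{2/3}$ is about $3.25$ for $K=1.127$, and about $2.58$ for $K=\sqrt{2/\pi}$.

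To evaluate (1.2), we use the normal approximation of the $\mathbb L^1$ risk, as in Devroye and Györfi (1985). Take cells of length $(\rho f/(nf'^2))^{1/3}$, computed at their left endpoints. The facts recalled in the proof of Lemma 4 give

$$\mathbb E|N-\beta|\le1+\sqrt{2/\pi}\,\Big[\sigma+\frac{(\beta-\lambda)^2}{2\sigma}\Big].$$

Since $m=O(n^{1/3})$, summation over the cells yields

$$\limsup_n n^{1/3}R_n(f,\hat f_{\mathscr J})\le2^{1/3}\sqrt{2/\pi}\;\rho^{-1/6}(1+\rho/24)\,\mathcal I(f).$$

With $\rho=24/5$, the coefficient delivered by (1.2) is below $1.86$. The true asymptotic coefficient is about $0.82$ [Groeneboom (1985)]. By Proposition 1, the remaining gap cannot be narrowed by lowering the factor in front of the histogram risk.

Two questions remain open. Does (1.2) hold without the term $4m/n$? And what is the best constant in Theorem 3?

## References

Baraud, Y., Halconruy, H. and Maillard, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

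Birgé, L. (1989). The Grenander estimator: A nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

Carolan, C. and Dykstra, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. *Canad. J. Statist.* **27** 557–566.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38** 1672–1689.

Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555. Wadsworth, Monterey, Calif.

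Klass, M. J. (1989). Maximizing $E\max_{1\le k\le n}S_k^+/ES_n^+$: A prophet inequality for sums of i.i.d. mean zero variates. *Ann. Probab.* **17** 1243–1247.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Reboul, L. (2005). Estimation of a function under shape restrictions. Applications to reliability. *Ann. Statist.* **33** 1330–1356.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Samworth, R. J. (2025). Nonparametric inference under shape constraints: past, present and future. arXiv:2509.26040.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, New York.
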